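# Carmo and Jones's Dyadic Deontic Logic in Intuitionistic HOL: One Genuine Obligation Implies the Double Negation Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding of Carmo and Jones's dyadic deontic logic in higher-order logic, due to Benzmüller, Farjami and Parent, is studied over an intuitionistic meta-logic, with the connectives in its axioms taken as primitive. The obligation relations satisfying the axioms are classified on all pairs of propositions that share a world.

Call an obligation genuine if it can be fulfilled, can be violated, and is not opposed by the contrary obligation. Given two distinct worlds, a relation satisfying the axioms and containing a genuine obligation exists if and only if the double negation shift holds at all types. The scenarios over which the embedding is faithful up to one double negation are characterised. If one axiom is rewritten with an implication, the classification is by families of Lawvere–Tierney topologies, and no classical principle follows.

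## 1 Introduction

A dyadic deontic logic describes what ought to be the case under a given condition. The system DDL of Carmo and Jones [5, 6] interprets such statements by a relation $ob$ between sets of worlds, subject to five conditions. Benzmüller, Farjami and Parent [3] wrote these conditions as axioms OB1–OB5 of classical higher-order logic (HOL). They proved the resulting embedding faithful, so that DDL can be used in higher-order proof assistants.

Many proof assistants are constructive, and the axioms can be entered into them unchanged. *How much classical logic does the embedding need, and how much do its axioms already contain?* To our knowledge this has not been asked. We answer it for intuitionistic higher-order logic (IHOL).

- Theorem 1 classifies the relations satisfying OB1–OB5, on pairs of sets with a common element. It assumes nothing about the size of the type of worlds or the decidability of its equality.
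- Theorem 2 measures their strength, given two distinct worlds. The existence of such a relation with a genuine obligation is equivalent to the double negation shift at all types. If the intersection axiom is restricted to families indexed by a type $\alpha$, one gets exactly the shift at $\alpha$. If it is restricted to binary intersections, one gets nothing.
- Theorem 3 determines the scenarios over which the embedding is faithful up to one double negation. Up to equivalence in DDL, they are those with no trivial model. With binary intersections, no satisfiable scenario qualifies.
- Theorem 4 treats a classically equivalent form of OB4, whose models are described by one Lawvere–Tierney topology for each world.

The closest earlier work is classical. Gabbay and Schlechta [9] analysed finite models through their least obligatory sets. Kjos-Hanssen found a conflict between the fourth and fifth conditions [14]. He later classified the finite models of the stronger system with unrestricted binary intersection, and asked whether the system with the weaker intersection condition also has a classification [15]. The classical case of Theorem 1 answers this. Our Lemma 1 isolates the constructive part of his explosion arguments [15, Theorem 9 and Lemma 16].

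The role of the double negation shift in Glivenko's theorem is well known [8, 16]. Negative translations for HOL are studied by Brown and Rizkallah [4] and by Traversié [19], who uses the shift as a sufficient assumption. Here it is a consequence of deontic axioms. The device of forming sets that depend on an arbitrary proposition comes from the proofs that choice implies excluded middle [7, 10].

Sections 2 and 3 recall DDL and IHOL. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 The Logic DDL

Formulas are built from countably infinitely many atoms by $\neg$, $\vee$, $\Box$, $\Box_a$, $\Box_p$, $\bigcirc_a$, $\bigcirc_p$ and $\bigcirc(\psi/\varphi)$. We abbreviate $\varphi\wedge\psi:=\neg(\neg\varphi\vee\neg\psi)$, $\varphi\to\psi:=\neg\varphi\vee\psi$ and $\Diamond\varphi:=\neg\Box\neg\varphi$. We put $\top:=\neg\neg(\neg r\vee r)$ for a fixed atom $r$. The double negation makes the translation of $\top$ intuitionistically true.

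For sets of worlds, $X^c$ is the complement of $X$, and $X\between Y$ ("$X$ and $Y$ overlap") says that $X\cap Y$ is inhabited, that is, has an element. We write $ob\,X\,Y$ for "$Y$ is obligatory in context $X$".

A *model* $M=\langle S,av,pv,ob,V\rangle$ has a non-empty set $S$ of worlds, a valuation $V$, maps $av,pv:S\to\mathcal P(S)$ and a binary relation $ob$ on $\mathcal P(S)$. These satisfy the following conditions.

- **AV.** $av(w)$ is inhabited.
- **PV1.** $av(w)\subseteq pv(w)$.
- **PV2.** $w\in pv(w)$.
- **OB1.** Not $ob\,X\,\emptyset$.
- **OB2.** If $X\cap Y=X\cap Z$, then $ob\,X\,Y$ iff $ob\,X\,Z$.
- **OB3.** If $\beta$ is an inhabited family, $ob\,X\,Z$ for all $Z\in\beta$, and $X\between\bigcap\beta$, then $ob\,X\,(\bigcap\beta)$.
- **OB4.** If $Y\subseteq X\subseteq Z$ and $ob\,X\,Y$, then $ob\,Z\,((Z\cap X^c)\cup Y)$.
- **OB5.** If $Y\subseteq X$, $ob\,X\,Z$ and $Y\between Z$, then $ob\,Y\,Z$.

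Let $V(\varphi)$ be the set of worlds at which $\varphi$ holds. The Boolean clauses are as usual, and

$$
\begin{array}{lcl}
M,w\models\Box\varphi &\text{iff}& V(\varphi)=S,\\
M,w\models\Box_a\varphi &\text{iff}& av(w)\subseteq V(\varphi),\\
M,w\models\bigcirc(\psi/\varphi) &\text{iff}& ob\,V(\varphi)\,V(\psi),\\
M,w\models\bigcirc_a\varphi &\text{iff}& ob\,av(w)\,V(\varphi)\text{ and }av(w)\between V(\varphi)^c.
\end{array}
$$

The clauses for $\Box_p$ and $\bigcirc_p$ use $pv$ in place of $av$. We write $\models\varphi$ for truth at every world of every model. A *model of* $\varphi$ is a model in which $\varphi$ holds at some world.

A model is *trivial* if $ob$ is empty or if $ob$ is the relation $\between$. In the first case nothing is obligatory. In the second, everything possible is.

## 3 Intuitionistic Higher-order Logic

### 3.1 Syntax of IHOL

IHOL has the simply typed $\lambda$-terms over the base types $o$ and $i$, with primitive $\bot,\wedge,\vee,\to,\forall,\exists,=$. Negation is implication of $\bot$. Derivability $\vdash$ is by intuitionistic natural deduction with $\beta\eta$-conversion and with functional and propositional extensionality. All types are inhabited. There is no choice or description operator.

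For $P$ of type $o$ and $F$ of type $\alpha\to o$, put

$$
\begin{aligned}
\mathrm{EM}&:=\forall P\,(P\vee\neg P),\\
\mathrm{Dec}\,F&:=\forall x\,(Fx\vee\neg Fx),\\
\mathrm{DNS}_\alpha&:=\forall F\,\big((\forall x\,\neg\neg Fx)\to\neg\neg\forall x\,Fx\big).
\end{aligned}
$$

$\mathrm{DNS}_\alpha$ is the *double negation shift* at type $\alpha$. It is equivalent to $\forall F\,\neg\neg\mathrm{Dec}\,F$. For one direction, apply it to the theorem $\forall x\,\neg\neg(Fx\vee\neg Fx)$. For the other, note that $\mathrm{Dec}\,F$ and $\forall x\,\neg\neg Fx$ imply $\forall x\,Fx$.

Hence $\neg\neg\mathrm{EM}$ implies every $\mathrm{DNS}_\alpha$, and it follows from $\mathrm{DNS}_o$ by taking $F=\lambda P.P$. So the single sentence $\neg\neg\mathrm{EM}$ expresses the shift at all types. This is folklore [18].

### 3.2 Semantics of IHOL

IHOL with EM is classical HOL, which is sound and complete for Henkin models [2, 11]. IHOL itself is sound in every topos, with $i$ interpreted by any object that has a global element [17]. The sentence $\neg\neg\mathrm{EM}$ fails in the effective topos [12] and in sheaves over the real line.

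Our countermodels live in the topos of functors $(\mathbb N,\le)\to\mathbf{Set}$, and we call them *Kripke models*. In them, first-order formulas are evaluated by Kripke forcing over the stages $0,1,2,\dots$. If the domain and the relations occurring in a first-order sentence do not vary with the stage, the sentence is forced exactly when it is classically true.

## 4 Modeling DDL in IHOL

### 4.1 Semantical Embedding

Sets of worlds are terms of type $\tau=i\to o$. We put $S:=\lambda w.\neg\bot$, $\emptyset:=\lambda w.\bot$ and $X^c:=\lambda w.\neg Xw$. Union, intersection and inclusion are pointwise, $X\between Y$ is $\exists w\,(Xw\wedge Yw)$, and $\bigcap\beta$ is $\lambda w.\forall Z\,(\beta Z\to Zw)$. For a proposition $P$, we write $[P]$ for the constant set $\lambda w.P$.

With this notation the eight conditions of Section 2 are sentences of IHOL. They are the axioms used in [3, Lemma 2], with $\wedge$, $\to$ and $\exists$ now primitive. Their set is denoted by $\Sigma$. The translation is also that of [3]:

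$$
\begin{array}{ll}
\lfloor p\rfloor w=p\,w, & \lfloor\neg\varphi\rfloor w=\neg\lfloor\varphi\rfloor w,\\
\lfloor\varphi\vee\psi\rfloor w=\lfloor\varphi\rfloor w\vee\lfloor\psi\rfloor w, & \lfloor\Box\varphi\rfloor w=\forall v\,\lfloor\varphi\rfloor v,\\
\lfloor\bigcirc(\psi/\varphi)\rfloor w=ob\,\lfloor\varphi\rfloor\,\lfloor\psi\rfloor, & \lfloor\Box_a\varphi\rfloor w=\forall v\,(\neg av\,w\,v\vee\lfloor\varphi\rfloor v),
\end{array}
$$

$$
\lfloor\bigcirc_a\varphi\rfloor w=ob\,(av\,w)\,\lfloor\varphi\rfloor\ \wedge\ (av\,w)\between\lfloor\varphi\rfloor^c,
$$

and likewise for $\Box_p$ and $\bigcirc_p$. Let $c$ be a new constant of type $i$, naming the current world. Theorem 1 of [3] states that $\models\varphi$ iff $\forall w\,\lfloor\varphi\rfloor w$ holds in all Henkin models of $\Sigma$. Therefore

$$
\models\gamma\to\varphi\quad\text{iff}\quad\Sigma,\ \mathrm{EM},\ \lfloor\gamma\rfloor c\ \vdash\ \lfloor\varphi\rfloor c.\tag{1}
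$$

We use two weakenings of OB3. The axiom $\mathrm{OB3}_\alpha$ is its restriction to families $(Z_x)$ indexed by the whole type $\alpha$. The axiom $\mathrm{OB3}^-$ is its restriction to binary intersections, a condition considered in [5]. We write $\Sigma^-$ for $\Sigma$ with $\mathrm{OB3}^-$ in place of OB3.

### 4.2 Classification of the Obligation Relations

The lemmas and theorems of Sections 4.2, 4.3 and 4.5 are proved inside IHOL. Write $\mathrm{Self}\,Y$ for "$Y$ is inhabited and $ob\,Y\,Y$".

**Lemma 1.** *Assume OB2 and OB5.*

(a) *If $ob\,X\,Y$ and $X\between Y$, then $\mathrm{Self}(X\cap Y)$.*

(b) *If $\mathrm{Self}\,Y$ and $W\subseteq Y$ is inhabited, then $\mathrm{Self}\,W$.*

(c) *If $ob\,S\,Z$, and $X\cap Z=X\cap Y$ is inhabited, then $ob\,X\,Y$.*

*Assume OB4 as well.*

(d) *If $ob\,X\,Y$, then $ob\,S\,(X^c\cup(X\cap Y))$.*

(e) *If $\mathrm{Self}\,Y$, then $ob\,S\,(Y\cup Y^c)$ and $\mathrm{Self}(Y\cup Y^c)$.*

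*Proof.* For (a), (b) and (c), OB5 gives $ob\,(X\cap Y)\,Y$, $ob\,W\,Y$ and $ob\,X\,Z$ respectively, and OB2 gives the conclusion. For (d), OB2 gives $ob\,X\,(X\cap Y)$, and we apply OB4 with $Z=S$. For (e), apply (d) with $X=Y$, and then (a). ∎

The next lemma is where classical logic enters. Its last part says that if $Y$ is possible and obligatory given itself, then "$Y$ or excluded middle" is obligatory outright.

**Lemma 2.** *Assume OB2, OB4, OB5 and $\mathrm{Self}\,Y$.*

(a) *For every proposition $P$, we have $ob\,S\,\big(Y\cup(Y^c\cap[P\vee\neg P])\big)$.*

(b) *Under $\mathrm{OB3}_\alpha$, we have $ob\,S\,\big(Y\cup(Y^c\cap[\mathrm{Dec}\,F])\big)$ for every $F:\alpha\to o$.*

(c) *Under OB3, we have $ob\,S\,(Y\cup[\mathrm{EM}])$.*

*Proof.* (a) The set $W=Y\cup(Y^c\cap[P])$ is an inhabited subset of $Y\cup Y^c$. By Lemma 1(e) and (b) we have $\mathrm{Self}\,W$, and so $ob\,S\,(W\cup W^c)$ by Lemma 1(e). Since $W^c=Y^c\cap[\neg P]$, this is the claim.

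(b) Apply (a) to each $Fx$. We have

$$
\bigcap_x\Big(Y\cup\big(Y^c\cap[Fx\vee\neg Fx]\big)\Big)=Y\cup\big(Y^c\cap[\mathrm{Dec}\,F]\big).
$$

The inclusion $\supseteq$ is clear. If $w$ belongs to the left side, then $w\in Y$ or $w\in Y^c$, because $\alpha$ is inhabited. In the second case $Fx\vee\neg Fx$ holds for every $x$. The intersection contains the inhabited set $Y$, so $\mathrm{OB3}_\alpha$ applies.

(c) Take $\alpha=o$ and $F=\lambda P.P$ in (b). Since EM implies $Y\cup Y^c=S$, we have $Y\cup(Y^c\cap[\mathrm{EM}])=Y\cup[\mathrm{EM}]$. ∎

**Definition 1.** An *admissible pair* $(A,G)$ consists of a family $A$ of inhabited sets and a set $G$ such that:

1. every inhabited subset of a member of $A$ is in $A$;
2. if $Y\in A$, then $Y\cup Y^c\in A$;
3. $G\subseteq[\mathrm{EM}]$.

It determines the relation

$$
ob_{A,G}\,X\,Y\ :=\ (X\cap Y\in A)\ \wedge\ (X\cap G\subseteq Y).
$$

Here $G$ is a set of ideal worlds, as in Anderson's reduction [1]. Condition 3 says that it can have an element only if excluded middle holds.

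**Theorem 1 (Classification).** *For every admissible pair, $ob_{A,G}$ satisfies OB1–OB5. Conversely, if $ob$ satisfies OB1–OB5, there is an admissible pair such that*

$$
X\between Y\ \to\ (ob\,X\,Y\leftrightarrow ob_{A,G}\,X\,Y)\qquad\text{for all }X,Y.
$$

*Proof.* Let $(A,G)$ be admissible. OB1 holds because members of $A$ are inhabited. OB2 holds because $ob_{A,G}\,X\,Y$ depends only on $X$ and $X\cap Y$. For OB3 and OB5, the first conjunct follows from condition 1 and the second is immediate.

For OB4, let $Y\subseteq X\subseteq Z$ and $ob_{A,G}\,X\,Y$, and put $W=(Z\cap X^c)\cup Y$. Then $W\subseteq Z$ and $Y\subseteq W\subseteq Y\cup Y^c$, so $Z\cap W\in A$. If $w\in Z\cap G$, then EM holds, so $w\in X$ or $w\in X^c$. In either case $w\in W$.

Conversely, let $ob$ satisfy OB1–OB5. Put

$$
A:=\mathrm{Self},\qquad G:=\lambda w.\ \mathrm{EM}\wedge\forall Z\,(ob\,S\,Z\to Zw).
$$

This pair is admissible by Lemma 1(b) and (e). Let $X\between Y$, and put $U=X\cap Y$ and $W=X^c\cup U$.

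Suppose $ob\,X\,Y$. Then $U\in A$ by Lemma 1(a), and $ob\,S\,W$ by Lemma 1(d). Hence $G\subseteq W$, and so $X\cap G\subseteq Y$.

Now suppose $U\in A$ and $X\cap G\subseteq Y$. We first show

$$
\mathrm{EM}\to ob\,S\,W.\tag{2}
$$

Assume EM. Then $G\subseteq W$. Let $ob\,S\,Z$. By OB1 the set $Z$ is inhabited, so OB5 gives $ob\,(Z\cup W^c)\,Z$. Lemma 1(d) then gives $ob\,S\,((Z^c\cap W)\cup Z)$, that is, $ob\,S\,(Z\cup W)$. The family of these sets $Z\cup W$ is inhabited, by Lemma 1(e) for $U$. Its intersection is $G\cup W=W$, which is inhabited. So OB3 gives $ob\,S\,W$, proving (2).

A second use of OB3 removes the assumption EM. Define

$$
\beta\,Z\ :=\ (Z=U\cup[\mathrm{EM}])\ \vee\ (\mathrm{EM}\wedge Z=W).
$$

This family is inhabited. Each member $Z$ satisfies $ob\,S\,Z$, by Lemma 2(c) and (2). Moreover,

$$
w\in\textstyle\bigcap\beta\quad\leftrightarrow\quad(Uw\vee\mathrm{EM})\wedge(\mathrm{EM}\to Ww).
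$$

Thus $U\subseteq\bigcap\beta\subseteq W$, and so $X\cap\bigcap\beta=U$. By OB3 we have $ob\,S\,(\bigcap\beta)$, and Lemma 1(c) gives $ob\,X\,Y$. ∎

The restriction to overlapping pairs reflects the axioms. OB1 and OB2 yield $ob\,X\,Y\to\neg\neg(X\between Y)$, while OB3 and OB5 concern overlapping pairs only. So a relation satisfies OB1–OB5 exactly when it satisfies OB1, OB2 and OB4 and agrees with some $ob_{A,G}$ on overlapping pairs.

**Corollary 1.** *Classically, $ob$ satisfies OB1–OB5 if and only if it is empty or there is a set $G$ such that*

$$
ob\,X\,Y\quad\text{iff}\quad X\cap Y\neq\emptyset\ \text{ and }\ X\cap G\subseteq Y.
$$

*Proof.* Under EM, $ob\,X\,Y$ implies $X\between Y$, and condition 3 is vacuous. Conditions 1 and 2 say that $A$ is empty or consists of all non-empty sets. ∎

On a finite set, OB3 is equivalent to $\mathrm{OB3}^-$, so Corollary 1 gives the classification asked for in [15, Section 3]. Its formula also extends the relation $ob$ of any Henkin model of $\Sigma$ to all sets of worlds, a step left implicit in [3, Lemma 4].

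Without EM the family $A$ carries more information. Consider the Kripke model whose worlds at stage $k$ are the natural numbers with $0,\dots,k$ identified. There $Y^c=\emptyset$ for every inhabited $Y$, so the family of singletons forms an admissible pair with $G=\emptyset$. Every singleton is then obligatory given itself, but $S$ is not.

### 4.3 Logical Strength

We consider the following sentences.

$$
\begin{array}{lcl}
\mathrm{TWO}&:=&\exists u\,v\ (u\neq v),\\
\mathrm{GEN}&:=&\exists X\,Y\ (ob\,X\,Y\ \wedge\ X\between Y\ \wedge\ X\between Y^c\ \wedge\ \neg ob\,X\,Y^c),\\
\mathrm{NT}&:=&\exists Y\ (\mathrm{Self}\,Y\ \wedge\ S\between Y^c\ \wedge\ \neg ob\,S\,Y),\\
\mathrm{IDEAL}&:=&\exists Z\,(ob\,S\,Z\wedge S\between Z^c)\ \wedge\ \exists w\,\forall Z\,(ob\,S\,Z\to Zw).
\end{array}
$$

TWO says that there are two distinct worlds, and GEN that there is a genuine obligation. By Corollary 1, NT holds in a DDL model exactly when the model is not trivial. IDEAL says that some unconditional obligation can be violated and that some world fulfils all unconditional obligations.

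**Lemma 3.** *For a set $H$, put $ob^H\,X\,Y:=(X\between Y)\wedge(X\cap H\subseteq Y^{cc})$. This relation satisfies OB1, OB2, $\mathrm{OB3}^-$, OB4 and OB5. It satisfies $\mathrm{OB3}_\alpha$ if $\mathrm{DNS}_\alpha$ holds, and OB3 if $\neg\neg\mathrm{EM}$ holds.*

*Proof.* OB1, OB2 and OB5 are immediate. For OB4, let $Y\subseteq X\subseteq Z$ and $ob^H\,X\,Y$. The set $W=(Z\cap X^c)\cup Y$ overlaps $Z$ because $Y$ is inhabited. If $w\in Z\cap H$ and $w\notin W$, then $\neg\neg Xw$ and $\neg Yw$. This contradicts $Xw\to\neg\neg Yw$.

For the intersection axioms, fix $w\in X\cap H$. Double negation commutes with binary conjunction, and under $\mathrm{DNS}_\alpha$ it commutes with universal quantification over $\alpha$. For a family $\beta$, the hypothesis $\forall Z\,(\beta Z\to\neg\neg Zw)$ gives $\forall Z\,\neg\neg(\beta Z\to Zw)$, and $\mathrm{DNS}_\tau$ applies. ∎

**Theorem 2 (Strength).** *Let $B$ be the conjunction of OB1, OB2, OB4 and OB5, and let $N$ be either GEN or NT. With $ob$ treated as a variable, IHOL proves the following for every type $\alpha$.*

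(a) $\exists ob\,(B\wedge\mathrm{OB3}\wedge N)\ \leftrightarrow\ \mathrm{TWO}\wedge\neg\neg\mathrm{EM}$.

(b) $\exists ob\,(B\wedge\mathrm{OB3}_\alpha\wedge N)\ \leftrightarrow\ \mathrm{TWO}\wedge\mathrm{DNS}_\alpha$.

(c) $\exists ob\,(B\wedge\mathrm{OB3}^-\wedge N)\ \leftrightarrow\ \mathrm{TWO}$.

(d) $\exists ob\,(B\wedge\mathrm{OB3}\wedge\mathrm{IDEAL})\ \leftrightarrow\ \mathrm{TWO}\wedge\mathrm{EM}$, *and the same with OB3 omitted.*

*Proof.* ($\rightarrow$) First, $B$ and GEN imply NT. Let $X,Y$ witness GEN and put $U=X\cap Y^c$. This is an inhabited subset of $(X\cap Y)^c$, so $\mathrm{Self}\,U$ by Lemma 1(a), (e) and (b). Its complement contains the inhabited set $X\cap Y$. Finally, $ob\,S\,U$ would give $ob\,X\,Y^c$ by Lemma 1(c). So $U$ witnesses NT.

Now let $Y$ witness NT. An element of $Y$ and an element of $Y^c$ witness TWO. Assume $\mathrm{OB3}_\alpha$ and let $F:\alpha\to o$. If $\neg\mathrm{Dec}\,F$, then Lemma 2(b) reads $ob\,S\,Y$, a contradiction. Hence $\neg\neg\mathrm{Dec}\,F$ for every $F$, which is $\mathrm{DNS}_\alpha$. Under OB3, take $\alpha=o$ to obtain $\neg\neg\mathrm{EM}$.

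For (d), let $Z$ and $w$ witness IDEAL. Then $w\in Z$ and $Z^c$ is inhabited, so TWO holds. Lemma 1(a), (e) and (b) give $\mathrm{Self}\,Z^c$. For any $P$, Lemma 2(a) and the choice of $w$ give

$$
w\in Z^c\cup(Z^{cc}\cap[P\vee\neg P]).
$$

Since $w\in Z$, we obtain $P\vee\neg P$. OB3 was not used.

($\leftarrow$) Let $u\neq v$ and take the relation $ob^{\{u\}}$ of Lemma 3. It satisfies the axioms required in each case. It satisfies GEN with $X=S$ and $Y=\{u\}$, and hence NT. Under EM it satisfies IDEAL with $Z=\{u\}$ and $w=u$. ∎

**Corollary 2.** *A sentence not containing $ob$ is derivable from $\Sigma$ and GEN if and only if it is derivable from AV, PV1, PV2, TWO and $\neg\neg\mathrm{EM}$. In particular, $\Sigma$ with GEN has no model in the effective topos or in sheaves over the real line.*

*Proof.* Quantify $ob$ existentially in the hypotheses and apply Theorem 2(a). ∎

Theorem 2(a) applies even when there are exactly two worlds. Constructively, a two-element set need not have a finite power set, so OB3 does not reduce to $\mathrm{OB3}^-$ there.

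Each of OB2–OB5 is needed to derive $\neg\neg\mathrm{EM}$ from GEN. For OB3 this is Theorem 2(c). For the others, let $u\neq v$. Each relation below satisfies GEN, with $X=S$ and $Y=\{u\}$, and all the axioms except possibly the one named, by direct intuitionistic checks.

| Omitted axiom | $ob\,X\,Y$ |
|---|---|
| OB2 | $(X\between Y)\wedge Yu$ |
| OB4 | $(X\between Y)\wedge(Xu\to Yu)$ |
| OB5 | $Xu\wedge Yu$ |

### 4.4 Soundness and Completeness

The translation of $q\vee\neg q$ is an instance of excluded middle. We therefore allow one double negation in front of the conclusion, as in Glivenko's theorem. A finite scenario is represented by the conjunction $\gamma$ of its formulas.

**Definition 2.** A set $\Delta$ of axioms is *$\neg\neg$-faithful over $\gamma$* if, for every DDL formula $\varphi$,

$$
\models\gamma\to\varphi\quad\text{iff}\quad\Delta,\ \lfloor\gamma\rfloor c\ \vdash\ \neg\neg\lfloor\varphi\rfloor c.
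$$

For $\Sigma$ and $\Sigma^-$, the direction from right to left always holds, by (1).

**Lemma 4.** *Let $M,s\models\gamma$, and let $q$ be an atom not occurring in $\gamma$. Some Kripke model forces $\Sigma^-$, $\lfloor\gamma\rfloor c$ and $\neg\lfloor\Box(q\vee\neg q)\rfloor c$. If $M$ is trivial, it can be chosen to force $\Sigma$.*

*Proof.* By Corollary 1, the relation $ob$ of $M$ is empty or is given by a set $G$. If $M$ is trivial and $ob$ is non-empty, choose $G=\emptyset$.

Write $X'=X\times\mathbb N$ for $X\subseteq S$. Define a DDL model $M'$ on $S'$ by

$$
av'(w,n)=av(w)',\qquad pv'(w,n)=pv(w)',\qquad V'(p)=V(p)'.
$$

Let $ob'$ be empty or given by $G'$, according to the case. The map $X\mapsto X'$ is an embedding of Boolean algebras, so $ob'\,X'\,Y'$ iff $ob\,X\,Y$. By induction, $V'(\varphi)=V(\varphi)'$ for every $\varphi$. In particular $M',(s,0)\models\gamma$.

Take the Kripke model with constant domain $S'$ and $c=(s,0)$. Interpret $av$, $pv$ and the atoms other than $q$ at every stage as in $M'$. Let $q$ hold of $(w,n)$ at stage $k$ iff $n<k$. Interpret $ob$ by $\lambda XY.\bot$ if $ob'$ is empty. Otherwise interpret it by the term $ob^{G'}$ of Lemma 3, with $G'$ a constant predicate.

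Then $\Sigma^-$ is forced. If $M$ is trivial, $ob$ is $\lambda XY.\bot$ or $\lambda XY.\,X\between Y$, and both satisfy OB3 in IHOL.

After unfolding $ob$ and $\beta$-reducing, $\lfloor\gamma\rfloor c$ is a first-order sentence about relations that do not vary with the stage. It is true in $M'$, so it is forced. Finally, stage $k$ forces neither $q\,(s,k)$ nor its negation. So no stage forces $\forall v\,(q\,v\vee\neg q\,v)$, and its negation is forced. ∎

For a formula $\chi$, put

$$
\nu(\chi):=\Diamond\chi\wedge\Diamond\neg\chi\wedge\bigcirc(\chi/\chi)\wedge\neg\bigcirc(\chi/\top).
$$

Let $\delta_\gamma$ be the disjunction of the formulas $\nu(p)$ and $\nu(\neg p)$ for the atoms $p$ of $\gamma$.

**Lemma 5.** (a) *IHOL proves $\lfloor\delta_\gamma\rfloor c\to\neg\neg\mathrm{NT}$.*

(b) *If $\gamma$ has no trivial model, then $\models\gamma\to\delta_\gamma$.*

*Proof.* (a) The translation of a conjunction implies the double negation of each translated conjunct. Also, $\lfloor\Diamond\chi\rfloor c$ is equivalent to $\neg\neg\exists w\,\lfloor\chi\rfloor w$, and $\lfloor\top\rfloor=S$. So $\lfloor\nu(\chi)\rfloor c$ implies the double negation of each conjunct of NT for $Y=\lfloor\chi\rfloor$. Hence it implies $\neg\neg\mathrm{NT}$.

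(b) Let $M,s\models\gamma$. Since $M$ is not trivial, its relation $ob$ is given by a non-empty set $G$.

Suppose every atom of $\gamma$ denotes $\emptyset$ or $S$. On these two sets, the three boxes act as the identity, $\bigcirc(\cdot/\cdot)$ acts as conjunction, and $\bigcirc_a$ and $\bigcirc_p$ are constantly false. The same holds in a one-world model whose relation $ob$ is $\between$. So $\gamma$ has a trivial model, a contradiction.

Thus some atom $p$ of $\gamma$ is true at some worlds and false at others. Fix $g\in G$, and let $\chi$ be whichever of $p$ and $\neg p$ is false at $g$. Then $M,s\models\nu(\chi)$. ∎

**Theorem 3 (Faithfulness up to double negation).** *Let $\gamma$ be a DDL formula.*

(a) *The following are equivalent:*

- (i) *$\Sigma$ is $\neg\neg$-faithful over $\gamma$;*
- (ii) $\Sigma,\lfloor\gamma\rfloor c\vdash\neg\neg\mathrm{NT}$;
- (iii) $\Sigma,\lfloor\gamma\rfloor c\vdash\neg\neg\mathrm{EM}$.

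(b) *$\gamma$ is equivalent in DDL to a formula over which $\Sigma$ is $\neg\neg$-faithful if and only if $\gamma$ has no trivial model. In that case $\gamma\wedge\delta_\gamma$ is such a formula.*

(c) *If $\gamma$ has a model, then $\Sigma^-$ is not $\neg\neg$-faithful over $\gamma$.*

*Proof.* We always have $\models\gamma\to\Box(q\vee\neg q)$. So Lemma 4 proves (c). It also shows that (i) fails whenever $\gamma$ has a trivial model.

(a) Assume (i). Then $\gamma$ has no trivial model, so $\models\gamma\to\delta_\gamma$ by Lemma 5(b). By (i) we derive $\neg\neg\lfloor\delta_\gamma\rfloor c$, and Lemma 5(a) gives (ii). Theorem 2(a) shows that (ii) implies (iii).

Assume (iii), and let $\models\gamma\to\varphi$. By (1), the hypotheses $\Sigma,\lfloor\gamma\rfloor c$ derive $\mathrm{EM}\to\lfloor\varphi\rfloor c$. Hence they derive $\neg\neg\mathrm{EM}\to\neg\neg\lfloor\varphi\rfloor c$. This gives (i).

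(b) Equivalent formulas have the same models, which gives necessity. If $\gamma$ has no trivial model, it is equivalent to $\gamma\wedge\delta_\gamma$ by Lemma 5(b). That formula satisfies (ii) by Lemma 5(a). ∎

For example, suppose a scenario includes

$$
\bigcirc(p/\top),\qquad\Diamond\neg p,\qquad\neg\bigcirc(\neg p/\top).
$$

With OB1, its translation implies $\neg\neg\mathrm{GEN}$, so (iii) holds. The double negation of the translation of every DDL consequence of the scenario can then be derived without any classical axiom.

The passage to an equivalent formula in (b) cannot be dropped. The formula $\neg\Box(q\vee\neg q)$ has no model at all, yet its translation is consistent with $\Sigma$ by Lemma 4.

### 4.5 An Implicational Variant

Write $X\Rightarrow Y$ for $\lambda w.\,Xw\to Yw$. Classically, OB4 is equivalent to the following axiom.

- **OB4′.** If $Y\subseteq X\subseteq Z$ and $ob\,X\,Y$, then $ob\,Z\,(Z\cap(X\Rightarrow Y))$.

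A *Lawvere–Tierney topology* is a map $j:o\to o$ such that, for all $P$ and $Q$,

$$
P\to jP\qquad\text{and}\qquad(P\to jQ)\to(jP\to jQ).
$$

Such a map is monotone. Call $P$ *$j$-closed* if $jP\to P$. We use two facts.

- **(C1)** If every $Fx$ is $j$-closed, then so is $\forall x\,Fx$. This follows from monotonicity.
- **(C2)** $Q\to P$ is $j$-closed iff $Q$ implies that $P$ is $j$-closed. This holds because, under $Q$, the propositions $Q\to P$ and $P$ are equivalent.

Let $j=(j_w)$ be a family of topologies indexed by the worlds. Call a set $W$ *closed* if $Ww$ is $j_w$-closed for every $w$. For a proposition $E$, put

$$
ob'_{E,j}\,X\,Y\ :=\ E\ \wedge\ (X\between Y)\ \wedge\ (X\Rightarrow Y\text{ is closed}).
$$

By (C2), the last conjunct says that $Yw$ is $j_w$-closed for each $w\in X$. The proof below adapts the correspondence between nuclei and subsets of a frame closed under meets and implications [13, II.2].

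**Theorem 4.** *Every $ob'_{E,j}$ satisfies OB1, OB2, OB3, OB4′ and OB5. Conversely, every relation satisfying these axioms agrees with some $ob'_{E,j}$ on overlapping pairs.*

*Proof.* For $ob'_{E,j}$, the axioms OB1, OB2 and OB5 are immediate, and OB3 follows from (C1) and (C2). For OB4′, let $Y\subseteq X\subseteq Z$. Then

$$
Z\Rightarrow(Z\cap(X\Rightarrow Y))\ =\ X\Rightarrow Y,
$$

and any element of $Y$ witnesses the required overlap.

Conversely, let $ob$ satisfy the axioms. For $X\between Y$ we have

$$
ob\,X\,Y\ \leftrightarrow\ ob\,S\,(X\Rightarrow Y).\tag{3}
$$

From left to right, replace $Y$ by $X\cap Y$ using OB2, and apply OB4′. From right to left, use Lemma 1(c).

Put $E:=ob\,S\,S$. If $ob\,X\,Y$ and $X\between Y$, then $\mathrm{Self}(X\cap Y)$ by Lemma 1(a), and (3) gives $E$.

Let $\mathcal O$ be the family of inhabited sets $Z$ with $ob\,S\,Z$. If $Z\in\mathcal O$, then $W\Rightarrow Z\in\mathcal O$ for every $W$. Indeed, OB5 gives $ob\,(W\cup Z)\,Z$, so (3) applies, and $(W\cup Z)\Rightarrow Z$ equals $W\Rightarrow Z$, which contains $Z$. Define

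$$
j_wP\ :=\ \forall Z\in\mathcal O\ \big((P\to Zw)\to Zw\big).
$$

Clearly $P\to j_wP$. Suppose $P\to j_wQ$ and $j_wP$. If $Z\in\mathcal O$ and $Q\to Zw$, then $P\to Zw$, and hence $Zw$. Thus $j_wQ$, and $j_w$ is a topology.

Assume $E$ and let $W$ be inhabited. We claim that $W\in\mathcal O$ iff $W$ is closed. If $W\in\mathcal O$, take $Z=W$ in the definition of $j_w(Ww)$. If $W$ is closed, then

$$
W=\lambda w.\,j_w(Ww)=\bigcap_{Z\in\mathcal O}\big((W\Rightarrow Z)\Rightarrow Z\big).
$$

This is an inhabited intersection of members of $\mathcal O$, over a family that is inhabited because $S\in\mathcal O$. So $W\in\mathcal O$ by OB3.

For overlapping $X$ and $Y$, the set $X\Rightarrow Y$ is inhabited. The claim and (3) now complete the proof. ∎

No topology is redundant in this description. If $E$ holds and $v\neq w$, then $P$ is $j_w$-closed iff $ob'_{E,j}\,\{v,w\}\,(\{v\}\cup[P])$, and a topology is determined by its closed propositions. Classically there are only two topologies, the constantly true map and the identity. They correspond to ideal and non-ideal worlds.

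**Corollary 3.** *Replace OB4 by OB4′ in $\Sigma$, and add GEN and IDEAL. For sentences not containing $ob$, the resulting theory is conservative over AV, PV1, PV2 and TWO.*

*Proof.* Let $u\neq v$. Take $E$ true and $j_wP:=P\vee(w=u)$. Then $ob'_{E,j}\,X\,Y$ is equivalent to $(X\between Y)\wedge(Xu\to Yu)$. This relation satisfies GEN and IDEAL, so it can be substituted for $ob$ in any derivation. ∎

## 5 Conclusion

Over IHOL, the axioms of the embedding together with one genuine obligation have exactly the strength of the double negation shift, given two distinct worlds. That principle excludes models in the effective topos. It is also what makes the embedding faithful up to double negation. The strength comes from combining arbitrary intersections in OB3 with the disjunctive form of OB4, and it disappears if OB3 is made binary or OB4 is written with an implication.

Two questions remain open. The first is to axiomatise the DDL formulas whose translations follow from $\Sigma$ in IHOL without a double negation, and to settle whether they form a decidable set. The second is whether the equivalent conditions of Theorem 3(a) are decidable for a given $\gamma$.
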